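\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,palatino}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\frob}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\nr}[1]{\mathbf{nr}(#1)}
\newcommand{\sr}[1]{\mathbf{sr}(#1)}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mD}{\mathsf{D}}
\newcommand{\mG}{\mathsf{G}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\mX}{\mathsf{X}}
\newcommand{\mY}{\mathsf{Y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
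\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}

\begin{document}

\title{Approximate Matrix Multiplication from Two Gaussian Integrals,\\ with Application to Linear Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kyrillidis, Vlachos and Zouzias~\cite{KVZ} showed that a Gaussian sketch approximates the product of two matrices in spectral norm once its dimension is proportional to their nuclear ranks. We give a short, self-contained proof of their theorem, in its stronger stable rank form and with an explicit constant. The proof compares every even moment of the error with the same moment of one centered chi-square variable, and ends with a scalar Chernoff bound. The only estimates it needs come from the even moments of a standard normal variable and the moment generating function of its square. The application to low-dimensional embeddings with additive error follows at once.
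\end{abstract}

\section{Introduction}

Large datasets are often compressed before anything is computed from them, and one then has to know how much of the answer survives. Matrix multiplication is a basic instance. To approximate $\mX\mY$, the algorithm of Sarl\'os~\cite{Sarlos} draws a random matrix $\mG$ with few rows and returns $(\mX\mG^\top)(\mG\mY)$. The main theorem of~\cite{KVZ} says that, for Gaussian $\mG$,
\begin{equation}\label{eq:KVZ}
t=\Omega\left(\frac{\nr{\mX}+\nr{\mY}+\log\log(1/\eps)+\log(1/\delta)}{\eps^2}\right)
\end{equation}
rows give spectral error at most $\eps\norm{\mX}\norm{\mY}$ with probability at least $1-\delta$. Here $\nr{\cdot}$ is the nuclear rank. It has since been shown that the smaller stable rank $\sr{\cdot}$ suffices, and that the doubly logarithmic term is unnecessary~\cite{CNW,KL}.

This paper is about the proof. We multiply the error matrix on the left and on the right by two independent Gaussian vectors, which we call \emph{probes}. In the moment of order $2k$, the probes magnify the spectral norm by a factor of at least $(k!)^2$. Their lengths cost the same $(k!)^2$, times $16^k$ and a factor that depends only on the stable ranks. The factorials cancel, and a one-dimensional problem remains. A single Gaussian probe was used for covariance matrices by Bahmani~\cite{Bahmani}, whose argument is the closest to ours. Table~\ref{tab:proofs} lists what the different proofs require.

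\begin{table}[ht]
\centering
\caption{Proofs of the guarantee of~\cite{KVZ}. Each also uses a scalar concentration estimate.}\label{tab:proofs}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l p{9.8cm} c}
\toprule
\textbf{Metric} & \textbf{How the spectral norm is controlled} & \textbf{Reference}\\
\midrule
Nuclear rank & Nets, splitting of the spectrum, Gaussian concentration & \cite{KVZ}\\
Stable rank & Generic chaining & \cite{KL}\\
Stable rank & Subspace embedding moments, block decomposition & \cite{CNW}\\
Stable rank & Decoupling, Slepian--Fernique, a separate concentration step & \cite{vH}\\
Stable rank & Entropy duality, truncated Gaussian posteriors & \cite{Zh}\\
Stable rank & One probe, anti-concentration by coupling, tuned moment order & \cite{Bahmani}\\
Stable rank & Two probes, cancellation of factorials & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

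\medskip
\noindent\textbf{Contributions:}
\begin{enumerate}
\item[$(i)$] We prove the main theorem of~\cite{KVZ}, in its stable rank form, from two one-dimensional Gaussian integrals (Theorem~\ref{thm:main}). The order of the bound is known; what we contribute is the shorter argument.
\item[$(ii)$] We deduce the embedding guarantee of~\cite{KVZ}, with stable rank and an explicit constant (Theorem~\ref{thm:embed}).
\end{enumerate}

\section{Related Work}

Magen and Zouzias~\cite{MZ} showed that $\OO((\sr{\mX}+\sr{\mY})/\eps^4)$ rows suffice. The authors of~\cite{KVZ} reached $1/\eps^2$ by grouping singular values of similar size, applying the Hanson--Wright inequality and a net to each pair of groups, and treating the small singular values separately. They asked whether $1/\eps^2$ is possible with stable rank. Cohen, Nelson and Woodruff~\cite{CNW} proved that it is. The shorter of their two arguments cuts the matrices into blocks and applies a moment bound for subspace embeddings, itself proved separately, to each pair of blocks.

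The problem is also one of covariance estimation. If $\mX$ and $\mY^\top$ are normalized and stacked into a matrix $\mA$, the error is a block of $\mA\mG^\top\mG\mA^\top-\mA\mA^\top$. The stable rank bound therefore follows from the theorem of Koltchinskii and Lounici~\cite{KL}. Van Handel~\cite{vH} proved the Gaussian case in expectation without chaining, and Zhivotovskiy~\cite{Zh} obtained tail bounds with explicit constants by the PAC-Bayesian method.

The simplest earlier proof that we know is that of Bahmani~\cite[Theorem~3]{Bahmani}. The idea of reaching a dimension-free covariance bound through high moments at a Gaussian probe appears there, and we do not claim it. He tests the error $\mM$ with a quadratic form $\vg^\top\mM\vg$. Since this form is indefinite, he needs an anti-concentration estimate, which he obtains from a coupling and a lower bound on the Gaussian tail. He bounds the moments by symmetrization and Lata{\l}a's inequality, and then tunes the scale of the probe and the order of the moment. His theorem covers more distributions than ours. For Gaussian $\mG$ one could replace Lata{\l}a's inequality by chi-square moment estimates, but the anti-concentration step and the tuning would remain.

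Our proof differs in two ways. With two independent probes the tested quantity is conditionally Gaussian, so anti-concentration gives way to the one-line calculation~\eqref{eq:lower}. Moreover, the resulting comparison~\eqref{eq:compare} can be summed over all orders, so no order is chosen and no moment of a sum of independent centered variables is ever estimated.

The individual devices have precedents. Barvinok~\cite{Barvinok} bounds maxima of polynomials by their high moments. Hsu, Kakade and Zhang~\cite{HKZ} control norms of random vectors by averaging over a Gaussian probe. Liu, Power and Chen~\cite{LPC} bound the spectral norm by integrating two independent spherical probes in turn, with a result that depends on the ambient dimensions. The polarization in~\eqref{eq:bilinear} is standard in the analysis of the Frobenius error; see Kane and Nelson~\cite{KN}.

\section{Preliminaries}

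Bold lowercase letters are vectors and sans-serif capitals are matrices. We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\frob{\cdot}$ for the Frobenius norm. For a nonzero matrix $\mA$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, the \emph{nuclear rank} and the \emph{stable rank} are
\[
\nr{\mA}=\sum_i\frac{\sigma_i}{\sigma_1},\qquad
\sr{\mA}=\sum_i\frac{\sigma_i^2}{\sigma_1^2}=\frac{\frob{\mA}^2}{\norm{\mA}^2}.
\]
Comparing the sums term by term gives $1\le\sr{\mA}\le\nr{\mA}$.

The sketch $\mG\in\RR^{t\times d}$ has independent $\mathcal N(0,1/t)$ entries, and $\gamma,\gamma_1,\gamma_2,\dots$ are independent $\mathcal N(0,1)$ variables. A standard Gaussian vector $\vg$ is rotation invariant; in particular, $\vg^\top\vw$ has the law of $\norm{\vw}\gamma$ for fixed $\vw$. A subscript on $\EE$ names the variables being integrated. All exchanges of sums and expectations below involve nonnegative terms.

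\section{Main result}

The task is as follows.

\medskip
\noindent\textsc{Approximate Matrix Multiplication Problem:} Given $\mX\in\RR^{n\times d}$, $\mY\in\RR^{d\times m}$ and $\eps,\delta\in(0,1)$, reduce the inner dimension from $d$ to $t$ so that, with probability at least $1-\delta$, the product changes by at most $\eps\norm{\mX}\norm{\mY}$ in spectral norm.

\medskip
If either matrix is zero, the sketch makes no error. Otherwise we have the following bound.

\begin{theorem}\label{thm:main}
Let $\mX\in\RR^{n\times d}$ and $\mY\in\RR^{d\times m}$ be nonzero, let $\eps,\delta\in(0,1)$, and put $\widehat{\mX}=\mX\mG^\top$ and $\widehat{\mY}=\mG\mY$. Whenever
\[
t\ge 128\cdot\frac{\sr{\mX}+\sr{\mY}+\ln(1/\delta)}{\eps^2},
\]
we have
\[
\Prob{\norm{\widehat{\mX}\widehat{\mY}-\mX\mY}\le\eps\norm{\mX}\norm{\mY}}\ge1-\delta.
\]
\end{theorem}

Since $\sr{\cdot}\le\nr{\cdot}$, this contains \cite[Theorem~1]{KVZ}.\footnote{As usual, the term $\log\log(1/\eps)$ in~\eqref{eq:KVZ} is read as nonnegative. In the proof in~\cite{KVZ} it is $\ln\lceil\ln(e/\eps)\rceil$.} The proof rests on two textbook facts, which are verified in the appendix.

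\begin{lemma}\label{lem:gauss}
\textup{(a)} $\EE\gamma^{2k}\ge k!$ for every integer $k\ge1$. \quad
\textup{(b)} $\EE e^{s\gamma^2}\le e^{s+2s^2}$ for $|s|\le1/4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $\norm{\mX}=\norm{\mY}=1$, and set
\[
\mD=\mG^\top\mG-\mI,\qquad
\mM=\mX\mD\mY,\qquad
\rho=\sr{\mX}+\sr{\mY},\qquad
Z=\frac1t\sum_{i=1}^t(\gamma_i^2-1).
\]
Thus $\mM=\widehat{\mX}\widehat{\mY}-\mX\mY$. Let $\vg\in\RR^n$ and $\vh\in\RR^m$ be standard Gaussian vectors, independent of each other and of $\mG$. We make three observations, valid for every integer $k\ge1$.

\begin{itemize}
\item[$(i)$] \emph{The probes detect the norm.} Fix $\mG$, and take a unit vector $\vu$ with $\norm{\mM^\top\vu}=\norm{\mM}$. Applying Lemma~\ref{lem:gauss}(a) first to $\vg$ and then to $\vh$,
\begin{equation}\label{eq:lower}
\EE_{\vg,\vh}(\vg^\top\mM\vh)^{2k}
\ \ge\ k!\,\EE_{\vh}\norm{\mM\vh}^{2k}
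\ \ge\ k!\,\EE_{\vh}(\vu^\top\mM\vh)^{2k}
\ \ge\ (k!)^2\norm{\mM}^{2k}.
\end{equation}

\item[$(ii)$] \emph{Fixed directions are controlled by $Z$.} For fixed $\vw$, the entries of $\mG\vw$ are independent $\mathcal N(0,\norm{\vw}^2/t)$, so $\vw^\top\mD\vw$ has the law of $\norm{\vw}^2Z$. Given unit vectors $\vx,\vy$, put $\vw_\pm=(\vx\pm\vy)/2$. Then $\vx^\top\mD\vy=\vw_+^\top\mD\vw_+-\vw_-^\top\mD\vw_-$ and $\norm{\vw_+}^2+\norm{\vw_-}^2=1$. The triangle inequality in $L^{2k}$ gives $\EE(\vx^\top\mD\vy)^{2k}\le\EE Z^{2k}$. By scaling, for all $\vx,\vy\in\RR^d$,
\begin{equation}\label{eq:bilinear}
\EE_{\mG}(\vx^\top\mD\vy)^{2k}\le\norm{\vx}^{2k}\,\norm{\vy}^{2k}\,\EE Z^{2k}.
\end{equation}

\item[$(iii)$] \emph{The images of the probes are short.} By rotation invariance, $\norm{\mY\vh}^2$ has the law of $\sum_i\sigma_i^2\gamma_i^2$, where $\sigma_i\le1$ are the singular values of $\mY$. Use $a^k/k!\le e^a$ for $a\ge0$, and then Lemma~\ref{lem:gauss}(b) with $s=\sigma_i^2/4$:
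\begin{equation}\label{eq:length}
\frac{\EE\norm{\mY\vh}^{2k}}{4^k\,k!}
\ \le\ \EE e^{\norm{\mY\vh}^2/4}
\ \le\ \prod_i e^{\sigma_i^2/4+\sigma_i^4/8}
\ \le\ e^{\sr{\mY}/2}.
\end{equation}
The same holds for $\mX^\top\vg$, with $\sr{\mX}$ in place of $\sr{\mY}$.
\end{itemize}

Average~\eqref{eq:lower} over $\mG$, apply~\eqref{eq:bilinear} conditionally on the probes with $\vx=\mX^\top\vg$ and $\vy=\mY\vh$, and then use~\eqref{eq:length}:
\[
(k!)^2\,\EE\norm{\mM}^{2k}
\ \le\ \EE(\vg^\top\mX\mD\mY\vh)^{2k}
\ \le\ \EE\norm{\mX^\top\vg}^{2k}\;\EE\norm{\mY\vh}^{2k}\;\EE Z^{2k}
\ \le\ (k!)^2\,16^k e^{\rho/2}\,\EE Z^{2k}.
\]
The factorials cancel, leaving
\begin{equation}\label{eq:compare}
\EE\norm{\mM}^{2k}\le e^{\rho/2}\,\EE(4Z)^{2k},
\end{equation}
which is also true for $k=0$.

Let $\lambda=t\eps/64$. Multiply~\eqref{eq:compare} by $\lambda^{2k}/(2k)!$ and sum over $k\ge0$ to get
\[
\EE\cosh(\lambda\norm{\mM})\ \le\ e^{\rho/2}\,\EE\cosh(4\lambda Z)\ \le\ e^{\rho/2+32\lambda^2/t}.
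\]
The last step applies Lemma~\ref{lem:gauss}(b), with $s=\pm4\lambda/t=\pm\eps/16$, to each of the $t$ terms of $Z$. Markov's inequality and $\cosh a\ge e^a/2$ now yield
\[
\Prob{\norm{\mM}>\eps}
\ \le\ 2e^{\rho/2+32\lambda^2/t-\lambda\eps}
\ =\ 2e^{\rho/2-t\eps^2/128}
\ \le\ e^{\rho-t\eps^2/128}
\ \le\ \delta,
\]
where we used $\rho\ge2$ and then the hypothesis on $t$.
\end{proof}

\section{Application to data-driven low-dimensional embedding}

As in~\cite{KVZ}, the product bound answers a question about point sets.

\medskip
\noindent\textsc{Problem:} \emph{Map the rows $\va_1,\dots,\va_n$ of $\mA\in\RR^{n\times d}$ linearly into $\RR^t$, keeping all squared distances up to a small additive error. The dimension $t$ should be governed by the spectrum of $\mA$ rather than by $n$ or $d$.}

\begin{theorem}\label{thm:embed}
Let $\mA\in\RR^{n\times d}$ be nonzero, let $\eps,\delta\in(0,1)$, and let $t\ge128\,(2\,\sr{\mA}+\ln(1/\delta))/\eps^2$. With probability at least $1-\delta$, simultaneously for all $i$ and $j$,
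\[
\left|\,\norm{\mG(\va_i-\va_j)^\top}^2-\norm{\va_i-\va_j}^2\,\right|\le2\eps\norm{\mA}^2.
\]
\end{theorem}

To construct the embedding, one computes $\frob{\mA}$ and $\norm{\mA}$, chooses $t$ accordingly, draws $\mG$, and outputs the rows of $\mA\mG^\top$. The deduction below is the one in~\cite{KVZ}.

\begin{proof}
Put $\mM=\mA(\mG^\top\mG-\mI)\mA^\top$. Theorem~\ref{thm:main} with $\mX=\mA$ and $\mY=\mA^\top$ shows that $\norm{\mM}\le\eps\norm{\mA}^2$ with probability at least $1-\delta$. In terms of the standard basis of $\RR^n$, the quantity to be bounded is $|(\ve_i-\ve_j)^\top\mM(\ve_i-\ve_j)|$, which is at most $2\norm{\mM}$.
\end{proof}

\section{Conclusions}

The guarantee of~\cite{KVZ} and its stable rank improvement both follow from the comparison~\eqref{eq:compare}. The factor $e^{\rho/2}$ there plays the part of the cardinality of a net, but it comes from a Gaussian integral that weights each direction by its squared singular value. This is why the spectrum never has to be split.

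The distribution of $\mG$ enters only through observation~$(ii)$. Hence~\eqref{eq:compare} holds for any random sketch once $\EE Z^{2k}$ is replaced by the supremum of $\EE(\norm{\mG\vw}^2-1)^{2k}$ over unit vectors $\vw$. We have not tried to optimize the constant $128$.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:gauss}}

For (a), integration by parts gives $\EE\gamma^{2k}=1\cdot3\cdots(2k-1)\ge1\cdot2\cdots k$. For (b), the Gaussian integral gives $\EE e^{s\gamma^2}=(1-2s)^{-1/2}$, and for $|s|\le1/4$,
\[
-\frac12\ln(1-2s)\ =\ s+\sum_{j\ge2}\frac{(2s)^j}{2j}\ \le\ s+\frac{s^2}{1-2|s|}\ \le\ s+2s^2.
\]
Exponentiating proves the claim. \qed

\end{document}
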